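# Sharp Generalization Bounds for Factorization Machines and MixFM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) are a standard model for prediction from sparse features. Wu et al. bounded their generalization gap by $O(\sqrt{\gamma^2d\tau^2/n})$, where $\gamma$ bounds the squared norm of the embeddings, $d$ is the embedding size, $\tau$ is the input sparsity and $n$ is the sample size. We show that, with $m$ features and a bounded bias, the worst-case order is $\min\{1,\sqrt{K/n}\}$, where
$$K\asymp\min\{\gamma^2\tau^2,\ \gamma(\gamma+1)\tau,\ \gamma\tau\sqrt m,\ m\min(d,m)\}.$$
For $\gamma\ge1$, this lowers the required sample size by a factor of order at least $d\tau$. A lower bound for all learning algorithms matches it up to a universal constant, even on one-hot data. We also give a sharp bound for the Mixup-regularized class of Wu et al., correcting the bound stated for it. Finally, we determine the minimax excess logistic loss, which passes through the rates $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$.

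## 1 Introduction

A record in a recommender system usually activates a few features out of a very large vocabulary. Factorization machines [1] give each feature an embedding and score a record by the inner products of its active embeddings. The number of parameters can exceed the number of records, so it is natural to ask how much data an FM needs.

Wu et al. [2] studied this question when they introduced MixFM and SMFM, two training methods based on Mixup [3]. Their Theorem 5.2 bounds the empirical Rademacher complexity of norm-bounded FMs by
$$\sqrt{\frac{\gamma^2d\,\tau(\tau-1)}{2n}},\tag{1}$$
and their Corollary 5.3 deduces a generalization bound for predictions in $[0,1]$. Their Theorem 5.5 states a bound for a class defined by a Mixup regularizer.

The proof of (1) treats an FM as a linear model in a Euclidean ball. It does not use the positive semidefiniteness of the interaction matrix or the boundedness of the predictions. Using both, we obtain the following results.

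- We prove the bound $C\sqrt{K/n}$ under the hypotheses of [2]. It also covers clipped predictions and the first-order term omitted there (Theorem 5.2 and Corollary 5.3).
- We quantify the effect of the Mixup constraint, and show that the bound stated for it in [2] fails without a further norm constraint (Theorem 5.4 and Remark 3).
- We prove matching lower bounds for every learning algorithm (Theorem 5.5).
- We find the minimax excess risk under logistic loss and show that empirical risk minimization attains it (Theorem 5.6).

## 2 Related Work

After [2], Li and Lyu [4] gave norm-based Rademacher upper bounds for embedding models, including an FM-like class. Lin et al. [5] studied the recovery of FM parameters under sub-Gaussian designs, whereas we allow any distribution on sparse inputs. The Mixup analysis in [2] follows Zhang et al. [6], who treated generalized linear models.

The closest results concern matrix completion, which corresponds to two one-hot fields. A routine trace-norm argument gives the rate $\gamma\tau/\sqrt n$, and we claim no novelty for it. Shamir and Shalev-Shwartz [7] proved the rate $\sqrt{\gamma\sqrt m/n}$ for matrix completion with a bounded loss. Ledent et al. [8] extended it to bilinear models with side information, at the cost of a logarithmic factor. Srebro, Alon and Jaakkola [9] derived rank-based bounds from Warren's theorem [10]. These are the antecedents of the first, third and fourth terms of $K$. To our knowledge, the second term, the logarithm-free third term for general sparse inputs, the joint optimality of all four, and the minimax logistic rate for FMs are new.

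Several techniques are borrowed. The variational method with Gaussian perturbations is used by Catoni and Giulini [11] and Zhivotovskiy [12]. Splitting a local complexity along a spectrum is standard for kernel classes [13]. We treat shattering by convex classes as in Mendelson and Schechtman [14], and pass to entropy through [15]. Random hyperplanes are used to measure distances as in [16]; see [17] for other covering bounds for polynomial images.

## 3 Preliminaries

### 3.1 Factorization Machines

Inputs lie in an arbitrary set $\mathcal X\subseteq\{x\in\mathbb R^m:\|x\|_\infty\le1,\ \|x\|_0\le\tau\}$, where $\tau\ge2$. For $V\in\mathbb R^{m\times d}$ with rows $v_j$, put
$$q_V(x)=\sum_{j<k}\langle v_j,v_k\rangle x_jx_k,\qquad \mathcal H_\gamma=\{w_0+q_V:\|V\|_F^2\le\gamma\}.$$
This is the class in [2, Eq. 7], with fixed bias $w_0$. Set $b=1+|w_0|$ and $\bar d=\min\{d,m\}$. Since $q_V$ and $\|V\|_F$ depend only on $VV^T$, we may assume that $V$ has $\bar d$ columns.

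Let $A_x=xx^T-\operatorname{diag}(x_1^2,\dots,x_m^2)$ and $\zeta_V(x)=\sum_jx_j^2\|v_j\|^2$. Then
$$2q_V(x)=\langle VV^T,A_x\rangle=\|V^Tx\|^2-\zeta_V(x).\tag{2}$$
Moreover, $\operatorname{tr}A_x=0$, $\|A_x\|_F^2\le\tau(\tau-1)$ and $0\le\zeta_V\le\gamma$.

Let $\mathcal F_\gamma$ consist of the members of $\mathcal H_\gamma$ that map $\mathcal X$ into $[0,1]$. Let $\overline{\mathcal H}_\gamma$ consist of all members of $\mathcal H_\gamma$, with outputs clipped to $[0,1]$. Thus $\mathcal F_\gamma\subseteq\overline{\mathcal H}_\gamma$.

### 3.2 Risk and Rademacher Complexity

The dataset $\mathcal D=\{(x^i,y^i)\}_{i=1}^n$ is drawn i.i.d. from $P$. For predictions in $[0,1]$, the loss is 1-Lipschitz in the prediction and takes values in an interval of length one. The absolute loss and the logistic loss $\ln(1+e^z)-yz$, with $y\in[0,1]$, both qualify.

We write $R$ and $\hat R$ for the population and empirical risks, and $\|\cdot\|_P$ and $\|\cdot\|_{\mathcal D}$ for the corresponding $L_2$ norms. With independent uniform signs $\sigma_i$,
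$$\widehat\Re_{\mathcal D}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i}\sigma_if(x^i).$$
The letters $C,c$ denote positive universal constants, which may change between occurrences.

### 3.3 The MixFM Class

Let $g$ be the sigmoid function. From a second-order approximation of the Mixup loss, Wu et al. obtain the regularizer
$$\Omega(f)=\mathbb E\big[g(f(x))(1-g(f(x)))\big]\cdot\|f-w_0\|_P^2$$
(see [2, Eq. 11]). They denote both its level and the embedding budget by $\gamma$. We separate the two:
$$\widetilde{\mathcal H}_{\gamma,\rho}=\{f\in\mathcal F_\gamma:\Omega(f)\le\rho\}.$$
Taking $\gamma=\infty$ leaves only the Mixup constraint. Since $1/6\le g(1-g)\le1/4$ on $[0,1]$,
$$\tfrac16\|f-w_0\|_P^2\le\Omega(f)\le\tfrac14\|f-w_0\|_P^2\qquad(f\in\mathcal F_\gamma).\tag{3}$$

## 4 Methodology

We measure a set of FMs by two radii. The first, $a$, bounds the distance to the constant $w_0$. By (2), it also controls the pooled embedding $V^Tx$. The second, $r$, bounds the distance to an arbitrary center, and so controls how much the models differ from one another.

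**Definition 4.1 (Complexity profile).** For $a,r>0$, let
$$\Psi(a,r)=\min\Big\{\gamma\tau,\ \sqrt{\gamma(\gamma+a)\tau},\ \sqrt{r\gamma\tau\sqrt m},\ r\sqrt{m\bar d}\Big\}.$$
Define also
$$K=\Psi(b,1)^2=\min\{\gamma^2\tau^2,\ \gamma(\gamma+b)\tau,\ \gamma\tau\sqrt m,\ m\bar d\},$$
$$\varepsilon_n=\min\Big\{\frac{\gamma\tau}{\sqrt n},\ \sqrt{\frac{\gamma(\gamma+b)\tau}{n}},\ \Big(\frac{\gamma\tau\sqrt m}{n}\Big)^{2/3},\ \frac{m\bar d}{n}\Big\}.$$

If $t_1,\dots,t_4$ are the four entries of $\varepsilon_n$, then $\Psi(b,r)/\sqrt n=\min\{t_1,t_2,r^{1/2}t_3^{3/4},rt_4^{1/2}\}$. Hence
$$\frac{\Psi(b,r)}{\sqrt n}\le r\sqrt{\varepsilon_n}\ \text{ if }r^2\ge\varepsilon_n,\qquad \frac{\Psi(b,r)}{\sqrt n}\ge r^2\ \text{ if }r^2\le\varepsilon_n.\tag{4}$$

For the plain FM both radii are constant. The Mixup constraint shrinks both, while the curvature of the logistic loss shrinks only the second. One local estimate therefore serves all three settings.

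## 5 Theoretical Results

We state the upper bounds first and then their optimality. The proofs are in Section 7.

### 5.1 Generalization Bound for Factorization Machines

**Theorem 5.1.** Fix any dataset and any function $h$. Let $\mathcal F\subseteq\mathcal H_\gamma$ be nonempty, with $\|f-w_0\|_{\mathcal D}\le a$ and $\|f-h\|_{\mathcal D}\le r$ for all $f\in\mathcal F$. Then
$$\widehat\Re_{\mathcal D}(\mathcal F)\le\frac1{\sqrt n}\min\Big\{\frac\gamma2\sqrt{\tau(\tau-1)},\ \sqrt{6\gamma(\gamma+a)\tau},\ \sqrt{6r\gamma\tau\sqrt m},\ Cr\sqrt{m\bar d}\Big\}.$$
In particular, $\widehat\Re_{\mathcal D}(\mathcal F)\le C\Psi(a,r)/\sqrt n$.

The next theorem is our main upper bound. It makes no assumption on the unclipped predictions.

**Theorem 5.2.** For every dataset,
$$\widehat\Re_{\mathcal D}(\overline{\mathcal H}_\gamma)\le\frac1{\sqrt n}\min\Big\{\frac\gamma2\sqrt{\tau(\tau-1)},\ C\sqrt K\Big\}.$$
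For any $b\ge1$, the same bound plus $2b/\sqrt n$ holds for the clipped full models $w_0+w^Tx+q_V(x)$, where $w_0,w,V$ all vary subject to $1+|w_0|+\sqrt\tau\|w\|\le b$ and $\|V\|_F^2\le\gamma$.

**Corollary 5.3.** With probability at least $1-\delta$, every $f\in\overline{\mathcal H}_\gamma$, and hence every $f\in\mathcal F_\gamma$, satisfies
$$R(f)\le\hat R(f)+\frac{\min\{\gamma\sqrt{\tau(\tau-1)},\,C\sqrt K\}}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Remark 1.** Theorem 5.2 is smaller than (1) by a factor of at least $\sqrt{2d}$ for all parameter values. If $w_0\in[0,1]$ and $\gamma\ge1$, then $K\le3\gamma^2\tau$. The sample size is then linear in the sparsity, while both (1) and the routine trace-norm bound make it quadratic. For $\gamma\ge\sqrt m$ there is a further saving of order at least $\gamma/\sqrt m$. The embedding size matters only when $m\bar d$ is the smallest term of $K$.

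### 5.2 Generalization Bound for MixFM

**Theorem 5.4.** Let $\gamma\in(0,\infty]$, $\rho>0$ and $r=\sqrt{\rho+\varepsilon_n}$. With probability at least $1-\delta$, every $f\in\widetilde{\mathcal H}_{\gamma,\rho}$ satisfies
$$R(f)\le\hat R(f)+C\frac{\Psi(r,r)}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
The expected supremum of $R-\hat R$ over this class is at most $C\Psi(r,r)/\sqrt n$.

**Remark 2.** Let $w_0=1/2$, $\gamma\ge1$ and $\varepsilon_n\le\rho\le1/4$. The complexity term is then of order
$$\sqrt{\min\{\gamma^2\tau,\ \gamma\tau\sqrt{\rho m},\ \rho m\bar d\}/n}.$$
With $\bar d$ held fixed, the Mixup constraint therefore acts like reducing the number of features from $m$ to $\rho m$. Theorem 5.5 shows that this order is exact.

**Remark 3.** Theorem 5.5 of [2] states a gap of order $\sqrt{\rho\tau^2/n}+\sqrt{\ln(2/\delta)/n}$ under the Mixup constraint alone. As a statement about the $[0,1]$-valued members of that class, it is false.

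Take $\tau=2$, $d=1$, $w_0=1/2$ and $m=2n+1$. Let $x$ be uniform on $\{\mathbf e_1+\mathbf e_j:2\le j\le m\}$, and let $y=1$. Put $v_1=1$. For $j\ge2$, put $v_j=1/2$ if feature $j$ occurs in $\mathcal D$, and $v_j=-1/2$ otherwise. This FM has $\Omega(f)\le1/16$. It equals $1$ on the sample and $0$ on at least half of the population. Its logistic generalization gap is therefore at least $\frac12(\ln2-\ln(1+e^{-1}))>0.18$, for every $n$ and every sample.

The proof in [2] bounds the rank of the second-moment matrix of the interaction features by $\tau(\tau-1)/2$. Sparsity of individual records does not imply this.

### 5.3 Lower Bound for All Learners

A learner is any rule, possibly randomized, that maps $\mathcal D$ to a real-valued predictor $\hat f$. This includes MixFM and SMFM. We call $\mathcal X$ *one-hot* if its records are binary and have exactly one active feature in each of at most $\tau$ fixed fields.

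**Theorem 5.5.** Let $w_0=1/2$, $m\ge2\tau$, $d,n\ge1$, $\gamma\in(0,\infty]$ and $0<\rho\le1/4$, and use the absolute loss. There is a one-hot set $\mathcal X$ such that, for $x$ uniform on $\mathcal X$ and for every learner, some conditional distribution of labels in $[0,1]$ gives
$$\mathbb ER(\hat f)-\min_{f\in\widetilde{\mathcal H}_{\gamma,\rho}}R(f)\ \ge\ c\min\Big\{\sqrt\rho,\ \frac{\Psi(\sqrt\rho,\sqrt\rho)}{\sqrt n}\Big\}.$$
For some such distribution, the same lower bound holds for $\mathbb E\sup_{f\in\widetilde{\mathcal H}_{\gamma,\rho}}(R(f)-\hat R(f))$. When $\rho=1/4$, the class is $\mathcal F_\gamma$ and the lower bound is at least $c\min\{1,\sqrt{K/n}\}$.

### 5.4 Minimax Rate for Logistic Loss

**Theorem 5.6.** Use the logistic loss with $y\in\{0,1\}$, and let $\gamma<\infty$.

(i) Let $\hat f$ minimize $\hat R$ over $\mathcal F_\gamma$. Suppose either that $P(y=1\mid x)=g(f^*(x))$ for some $f^*\in\mathcal F_\gamma$, or that $d\ge m$ and $f^*$ minimizes $R$ over $\mathcal F_\gamma$. With probability at least $1-\delta$,
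$$R(\hat f)-R(f^*)\le C\Big(\varepsilon_n+\frac{\ln(1/\delta)}n\Big).$$

(ii) Let $w_0=1/2$, $m\ge2\tau$ and $\gamma\tau\ge1$. There is a one-hot set $\mathcal X$ such that, for $x$ uniform on $\mathcal X$ and for every learner, some model $P(y=1\mid x)=g(f^*(x))$ with $f^*\in\mathcal F_\gamma$ gives
$$\mathbb ER(\hat f)-R(f^*)\ge c\min\{1,\varepsilon_n\}.$$

**Remark 4.** Under the conditions of (ii), we have $\varepsilon_n\ge1/n$. Integrating (i) then shows that the minimax expected excess loss, for the worst $\mathcal X$, is of order $\min\{1,\varepsilon_n\}$. For $\gamma\ge1$ and $\bar d\ge\tau$, the quantity $\varepsilon_n$ decays as $n^{-1/2}$ until $n\asymp\tau m^2/\gamma^2$. It then decays as $n^{-2/3}$ until $n\asymp\bar d^{\,3}m^2/(\gamma\tau)^2$, and as $n^{-1}$ afterwards.

## 6 Conclusion

We determined the worst-case generalization rate of norm-bounded FMs up to a universal constant, jointly in $\gamma,d,\tau,n$ and $m\ge2\tau$. The same local estimate gave a sharp bound for the MixFM class and the minimax rate for logistic loss. The results are statistical and do not address the cost of optimization. As in [2], the MixFM upper bound concerns the class defined by the approximate regularizer. An upper bound for minimizers of the exact mixed loss is left for future work.

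## 7 Detailed Proofs

We use three textbook facts [18], [19].

- *Contraction.* Applying an $L$-Lipschitz function at each sample point multiplies $\widehat\Re_{\mathcal D}$ by at most $L$.
- *Symmetrization.* The expected supremum of population mean minus empirical mean over a class is at most twice its expected Rademacher complexity. With contraction and McDiarmid's inequality, it follows that for a $[0,1]$-valued class $\mathcal F$, the gap $\Delta=\sup_{\mathcal F}(R-\hat R)$ satisfies
$$\mathbb E\Delta\le2\,\mathbb E\widehat\Re_{\mathcal D}(\mathcal F),\qquad \Pr\Big(\Delta>\mathbb E\Delta+\sqrt{\ln(1/\delta)/(2n)}\Big)\le\delta.\tag{5}$$
- *Dudley's inequality.* For $S\subset\mathbb R^n$ with Euclidean covering numbers $\mathcal N(S,\epsilon)$, we have $\mathbb E\sup_{z\in S}\langle\sigma,z\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(S,\epsilon)}\,d\epsilon$.

When convenient, we identify a function with its vector of values on the sample. The letter $\xi$ denotes a standard Gaussian vector.

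### Proof of Theorem 5.1

We need a counting theorem and a lemma.

**Theorem 7.1 (Warren [10]).** If $N\ge p$, then $N$ polynomials of degree at most two in $p$ real variables realize at most $(8eN/p)^p$ sign vectors in $\{\pm1\}^N$.

**Lemma 7.2.** Let $E$ be a linear space of functions of dimension at most $p$, and let
$$\mathcal C=\{x\mapsto\phi(x)+\tfrac12\langle W,A_x\rangle:\ \phi\in E,\ W\succeq0,\ \operatorname{tr}W\le\gamma\}.$$
If $\mathcal F\subseteq\mathcal C$ and $\|f-h\|_{\mathcal D}\le r$ on $\mathcal F$, then
$$\widehat\Re_{\mathcal D}(\mathcal F)\le r\sqrt{p/n}+\sqrt{6r\gamma\tau\sqrt m/n}.$$

*Proof.* Define a linear map $T$ from symmetric matrices to $\mathbb R^n$ by $(TW)_i=\frac12\langle W,A_{x^i}\rangle$. Its squared singular values sum to at most $n\tau^2/4$. Let $k=\lfloor\gamma\tau\sqrt m/r\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of $E$ and the first $\min\{k,\operatorname{rank}T\}$ left singular vectors of $T$. Then $T'=(I-\Pi)T$ has operator norm $\|T'\|\le\frac\tau2\sqrt{n/(k+1)}$.

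For $f=\phi+TW\in\mathcal F$,
$$\langle\sigma,f\rangle=\langle\Pi\sigma,h\rangle+\langle\Pi\sigma,f-h\rangle+\langle\sigma,T'W\rangle.$$
The first term does not depend on $f$ and has mean zero. The expected supremum of the second is at most $r\sqrt{n(p+k)}$.

For the third, $W/\gamma$ is a convex combination of matrices $uu^T$ with $\|u\|\le1$. Replacing signs by Gaussians costs a factor $\sqrt{\pi/2}$, so its expected supremum is at most
$$\gamma\sqrt{\pi/2}\ \mathbb E\sup_{\|u\|\le1}\langle\xi,T'(uu^T)\rangle.$$
On the unit ball, $\|uu^T-u'u'^T\|_F\le2\|u-u'\|$. The increments of this Gaussian process are therefore dominated by those of $2\|T'\|\langle\xi',u\rangle$, with $\xi'$ standard Gaussian in $\mathbb R^m$. By the Sudakov–Fernique inequality [19], its expected supremum is at most $2\|T'\|\sqrt m$. Altogether,
$$\sqrt n\,\widehat\Re_{\mathcal D}(\mathcal F)\le r\sqrt p+r\sqrt k+\sqrt{\frac\pi2}\,\gamma\tau\sqrt{\frac m{k+1}}\le r\sqrt p+\Big(1+\sqrt{\frac\pi2}\Big)\sqrt{r\gamma\tau\sqrt m}.$$
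Finally, $1+\sqrt{\pi/2}<\sqrt6$. ∎

We now prove the four bounds. Subtracting $w_0$ does not change Rademacher complexity.

**First bound.** Since $\|VV^T\|_F\le\gamma$, Eq. (2) gives
$$\widehat\Re_{\mathcal D}(\mathcal H_\gamma)\le\frac\gamma{2n}\,\mathbb E\Big\|\sum_i\sigma_iA_{x^i}\Big\|_F\le\frac\gamma2\sqrt{\frac{\tau(\tau-1)}n}.\tag{6}$$

**Second bound.** Put $G=\gamma+a$ and $\beta=G/\tau$. For $u\in\mathbb R^m$, let $q_u(x)=\frac12u^TA_xu$. Given $w_0+q_V\in\mathcal F$, let $S=\beta I+VV^T$, $\nu_V=N(0,S)$ and $\nu_0=N(0,\beta I)$. Then
$$\mathrm{KL}(\nu_V\|\nu_0)=\tfrac12\big(\|V\|_F^2/\beta-\ln\det(I+VV^T/\beta)\big)\le\frac{\gamma\tau}{2G}.$$
Because $\operatorname{tr}A_x=0$, we have $\mathbb E_{u\sim\nu_V}q_u(x)=q_V(x)$.

The variance of $q_u(x)$ is $\frac12\|M_1-M_2\|_F^2$, where
$$M_1=S^{1/2}xx^TS^{1/2},\qquad M_2=S^{1/2}\operatorname{diag}(x_1^2,\dots,x_m^2)S^{1/2}.$$
Both matrices are positive semidefinite, so $\|M_1-M_2\|_F^2\le(\operatorname{tr}M_1)^2+(\operatorname{tr}M_2)^2$. Put $\kappa=\operatorname{tr}M_2=\zeta_V(x)+\beta\|x\|^2\le2\gamma+a$. By (2), $\operatorname{tr}M_1=\kappa+2q_V(x)$. Hence
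$$\mathbb E_{\nu_V}q_u(x)^2\le\kappa^2+2\kappa q_V(x)+3q_V(x)^2.$$
Averaging over the sample and using $\|q_V\|_{\mathcal D}\le a$ gives
$$\frac1n\sum_i\mathbb E_{\nu_V}q_u(x^i)^2\le(2\gamma+a)^2+2(2\gamma+a)a+3a^2\le6G^2.$$

For $\lambda>0$, set $\Phi(u)=\sum_i\big(\lambda\sigma_iq_u(x^i)-\frac{\lambda^2}2q_u(x^i)^2\big)$. The Donsker–Varadhan inequality $\mathbb E_{\nu_V}\Phi\le\mathrm{KL}(\nu_V\|\nu_0)+\ln\mathbb E_{\nu_0}e^\Phi$ yields
$$\lambda\sum_i\sigma_iq_V(x^i)\le3\lambda^2nG^2+\frac{\gamma\tau}{2G}+\ln\mathbb E_{\nu_0}e^\Phi.$$
The right side does not depend on $V$. Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E_\sigma e^{\Phi(u)}\le1$ for each $u$. By Jensen's inequality, the last term has nonpositive mean. Therefore
$$n\,\widehat\Re_{\mathcal D}(\mathcal F)\le\inf_{\lambda>0}\Big(3\lambda nG^2+\frac{\gamma\tau}{2G\lambda}\Big)=\sqrt{6n\gamma G\tau}.$$

**Third bound.** Apply Lemma 7.2 to $\mathcal F-w_0$ with $E=\{0\}$.

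**Fourth bound.** Let $\mathcal K\subseteq\mathbb R^n$ be the set of all $q_V-q_{V'}$, with $V,V'\in\mathbb R^{m\times\bar d}$ unconstrained. It is a cone, and it is the image of a quadratic map in $p=2m\bar d$ variables.

Suppose $\mathcal K$ contains $M\ge2$ unit vectors at pairwise distances greater than $\epsilon\in(0,1]$. A random Gaussian hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, there are $N=\lceil(2\pi/\epsilon)\ln M\rceil$ hyperplanes that give the $M$ vectors distinct sign vectors in $\{\pm1\}^N$.

Put $t=(\ln M)/p$. If $t\ge1$, then $p\le N\le8pt/\epsilon$, and Theorem 7.1 gives
$$t\le\ln(64et/\epsilon)\le\ln(64e/\epsilon)+t/2.$$
Thus $\ln M\le2p\ln(200/\epsilon)$, which also holds when $t<1$. Dudley's inequality, applied to the unit vectors of $\mathcal K$ together with $0$, gives
$$\mathbb E\sup_{z\in\mathcal K,\ \|z\|\le1}\langle\sigma,z\rangle\le C\sqrt p.$$
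Fix $f_0\in\mathcal F$. Each $f-f_0$ lies in $\mathcal K$ and has Euclidean norm at most $2r\sqrt n$. Hence $\widehat\Re_{\mathcal D}(\mathcal F)\le Cr\sqrt{m\bar d/n}$. ∎

### Proof of Theorem 5.2

A class *$\epsilon$-shatters* $z^1,\dots,z^N$ if there are levels $h_i$ such that, for every $s\in\{\pm1\}^N$, some member $f_s$ satisfies $s_i(f_s(z^i)-h_i)\ge\epsilon$ for all $i$. Let $\mathrm{vc}(\epsilon)$ be the largest such $N$.

**Theorem 7.3 (Mendelson and Vershynin [15]).** For a class of functions bounded by one, any probability measure $\mu$ and $0<\epsilon<1$, the $\epsilon$-covering number in $L_2(\mu)$ is at most $(2/\epsilon)^{C\,\mathrm{vc}(c\epsilon)}$.

Write an unclipped model as $\phi+q_V$, with $\phi$ affine. In both parts of the theorem, $|\phi|\le b-1$ on $\mathcal X$. The class of affine parts has complexity $0$ in the first part, and at most $2b/\sqrt n$ in the second by Cauchy–Schwarz.

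Contraction and (6) give the explicit bound, which also settles the case $K=\gamma^2\tau^2$. Three cases remain.

**Case $K=\gamma(\gamma+b)\tau$.** Replace $q_V$ by
$$q'_V(x)=\tfrac12\big(\min\{\|V^Tx\|^2,\gamma+2b\}-\zeta_V(x)\big).$$
Wherever the two differ, both are at least $b$. The clipped prediction is therefore unchanged.

We have $\|V^Tx\|=\sqrt{\pi/2}\,\mathbb E|\langle V\xi,x\rangle|$ and $\mathbb E\|V\xi\|\le\sqrt\gamma$. Consequently
$$\sum_i\sigma_i\|V^Tx^i\|\le\sqrt{\pi\gamma/2}\ \sup_{\|u\|\le1}\sum_i\sigma_i|\langle u,x^i\rangle|.$$
By contraction and Cauchy–Schwarz, the functions $\|V^Tx\|$ have complexity at most $\sqrt{\pi\gamma\tau/(2n)}$. The function $\zeta_V(x)$ is the inner product of $(\|v_j\|^2)_j$ and $(x_j^2)_j$, whose norms are at most $\gamma$ and $\sqrt\tau$. So the functions $-\zeta_V$ have complexity at most $\gamma\sqrt{\tau/n}$.

The map $t\mapsto\min\{t^2,\gamma+2b\}$ is $2\sqrt{\gamma+2b}$-Lipschitz. The functions $q'_V$ therefore have complexity at most
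$$\sqrt{\gamma+2b}\,\sqrt{\frac{\pi\gamma\tau}{2n}}+\frac\gamma2\sqrt{\frac\tau n}\le3\sqrt{\frac Kn}.$$
Adding the affine part and applying contraction to the clipping finishes this case.

In the other two cases we show that $\mathrm{vc}(\epsilon)\le24K/\epsilon$ for $0<\epsilon\le1$. Suppose the clipped class $\epsilon$-shatters $N$ points. Then $\epsilon\le h_i\le1-\epsilon$, so the unclipped models $f_s$ shatter these points with the same levels.

**Case $K=\gamma\tau\sqrt m$.** Here $K\le\gamma^2\tau^2$ implies $\gamma\tau\ge\sqrt m$, so $m+1\le2K$. For every $\theta\in\mathbb R^N$, we have $\max_s\langle\theta,f_s-h\rangle\ge\epsilon\|\theta\|_1$. By separation, the convex hull of the $f_s$ contains the cube $h+[-\epsilon,\epsilon]^N$.

This cube thus lies in the convex class $\mathcal C$ of Lemma 7.2, restricted to the $N$ points, with $E$ the affine functions. Its complexity and its radius about $h$ both equal $\epsilon$. The lemma gives
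$$\epsilon\le\epsilon\sqrt{(m+1)/N}+\sqrt{6\epsilon K/N},$$
so $N\le2(m+1)+12K/\epsilon\le16K/\epsilon$.

**Case $K=m\bar d$.** The values $f(z^i)-h_i$ are polynomials of degree at most two in $p=m\bar d+m+1\le3K$ parameters. By Theorem 7.1, either $N<p$ or $2^N\le(8eN/p)^p$. In both cases $N\le8p\le24K$.

In these two cases, Theorem 7.3 and Dudley's inequality bound the complexity of the clipped class by
$$\frac C{\sqrt n}\int_0^1\sqrt{\frac K\epsilon\ln\frac2\epsilon}\,d\epsilon\le C\sqrt{\frac Kn}.\qquad∎$$

### Proof of Corollary 5.3

Substitute Theorem 5.2 into (5). ∎

### Proof of Theorem 5.4

We first pass from population radii to empirical radii.

**Lemma 7.4.** Let $f_0\in\mathcal F\subseteq\mathcal F_\gamma$. Suppose $\|f-f_0\|_P\le r$ on $\mathcal F$, where $r^2\ge\varepsilon_n$. Put $\hat r=\sup_{f\in\mathcal F}\|f-f_0\|_{\mathcal D}$. Then
$$\mathbb E\hat r^2\le Cr^2,\qquad\mathbb E\widehat\Re_{\mathcal D}(\mathcal F)\le Cr\sqrt{\varepsilon_n}.$$

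*Proof.* Since $|f-w_0|\le b$, Theorem 5.1 and (4) give
$$\widehat\Re_{\mathcal D}(\mathcal F)\le C\Psi(b,r+\hat r)/\sqrt n\le C(r+\hat r)\sqrt{\varepsilon_n}.$$
Also $|f-f_0|\le1$, and squaring is 2-Lipschitz on $[-1,1]$. Symmetrization and contraction give
$$\mathbb E\hat r^2\le r^2+4\,\mathbb E\widehat\Re_{\mathcal D}(\mathcal F)\le r^2+Cr\big(r+(\mathbb E\hat r^2)^{1/2}\big).$$
Solving this quadratic inequality proves the first claim, and the second follows. ∎

Assume that $\widetilde{\mathcal H}_{\gamma,\rho}$ is nonempty, and fix a member $f_0$. By (3), all members satisfy $\|f-w_0\|_P\le\sqrt{6\rho}$, and so $\|f-f_0\|_P\le5r$. Lemma 7.4 with radius $5r$ shows that
$$r'=r+\hat r+\|f_0-w_0\|_{\mathcal D}$$
has mean at most $Cr$. All members satisfy $\|f-w_0\|_{\mathcal D}\le r'$, and $t\mapsto\Psi(t,t)/t$ is nonincreasing. Theorem 5.1 with $h=w_0$ gives
$$\widehat\Re_{\mathcal D}(\widetilde{\mathcal H}_{\gamma,\rho})\le C\frac{\Psi(r',r')}{\sqrt n}\le C\,\frac{r'}r\cdot\frac{\Psi(r,r)}{\sqrt n}.$$
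Take expectations and apply (5). If $\gamma=\infty$, only the fourth bound of Theorem 5.1 is needed, and its proof does not use the norm constraint. ∎

### Proof of Theorem 5.5

We construct many records on which an FM realizes every sign pattern. The main difficulty is to keep the interactions that carry no signal small.

**Lemma 7.5.** Let $m\ge2\tau$, $\gamma<\infty$ and $0<r\le\min\{a,\gamma\tau\}$, and put $\epsilon=r/32$. There are a one-hot set $\{z^1,\dots,z^N\}$ with $N\ge\Psi(a,r)^2/(128r^2)$ and numbers $\mu_i\in[0,a/16]$ such that, for every $s\in\{\pm1\}^N$, some $V\in\mathbb R^{m\times d}$ with $\|V\|_F^2\le\gamma$ satisfies
$$q_V(z^i)=\mu_i+\epsilon s_i\qquad(1\le i\le N).$$

*Proof.* Put $B=\gamma\tau$ and $G=\gamma+a$. Let $t\ge1$ be the largest power of two with $t\le\tau/2$, so that $t>\tau/4$. Let $L=t\lfloor m/(4t)\rfloor$, so that $m/8\le L\le m/4$.

Let $h_1,\dots,h_L$ be the rows of an $L\times L$ block-diagonal matrix whose blocks are $t\times t$ Hadamard matrices. They are orthogonal and have squared length $t$. For $1\le k\le L$, set
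$$\alpha_k=\tfrac1{32}\min\{B/k,\ G\}.$$

*Step 1: prescribing pooled embeddings.* Let $u_1,\dots,u_k\in\mathbb R^d$ have a common squared length $\alpha\le\alpha_k$. We construct $U\in\mathbb R^{L\times d}$ such that
$$\|U\|_F^2\le\gamma/4,\qquad U^Th_i=u_i,\qquad q_U(h_i)\in[0,a/32]\qquad(i\le k),$$
where $q_U(h_i)$ depends on the vectors only through $\alpha$.

If $a\ge\gamma$, put $k'=k$. Otherwise put $k'=t\lceil k/t\rceil\le L$, and let $u_i=u_1$ for $k<i\le k'$. Define $U=t^{-1}\sum_{i\le k'}h_iu_i^T$. By orthogonality, $U^Th_i=u_i$ and $\|U\|_F^2=k'\alpha/t$.

Let $k_i$ be the number of indices at most $k'$ in the block of $i$. Then $\zeta_U(h_i)=k_i\alpha/t$, and (2) gives
$$q_U(h_i)=\frac\alpha2\Big(1-\frac{k_i}t\Big).$$
Note that $k\alpha/t\le\gamma/8$. If $a\ge\gamma$, this bounds $\|U\|_F^2$, and $0\le q_U(h_i)\le G/64\le a/32$. If $a<\gamma$, then $k_i=t$, so $q_U(h_i)=0$. In that case $\|U\|_F^2\le\gamma/8+\alpha\le\gamma/4$.

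*Step 2: encoding signs.* Suppose that
$$1\le k\le\min\{d,L\},\qquad1\le l\le L,\qquad k\epsilon^2\le\alpha_k\alpha_l.\tag{7}$$
Given $s\in\{\pm1\}^{k\times l}$, define
$$u_i=\sqrt{\alpha_k}\,\mathbf e_i\quad(i\le k),\qquad u'_j=\frac\epsilon{\sqrt{\alpha_k}}\sum_{i\le k}s_{ij}\mathbf e_i\quad(j\le l).$$
Then $\|u'_j\|^2=k\epsilon^2/\alpha_k\le\alpha_l$. Apply Step 1 to both families, obtaining $U$ and $U'$, and stack these into $V_0\in\mathbb R^{2L\times d}$. Then $\|V_0\|_F^2\le\gamma/2$. On the $kl$ concatenated inputs $(h_i,h_j)$,
$$q_{V_0}(h_i,h_j)=q_U(h_i)+q_{U'}(h_j)+\langle u_i,u'_j\rangle=\mu_{ij}+\epsilon s_{ij},$$
where $\mu_{ij}\in[0,a/16]$ does not depend on $s$.

Now replace each coordinate, with embedding $v$, by two binary features indicating the values $+1$ and $-1$. Give them the embeddings $v$ and $-v$. This preserves all predictions, doubles the squared norm and uses $4L\le m$ features. Unused features receive zero embeddings. Group the features by their half of the input and their position within a Hadamard block. This gives $2t\le\tau$ fields, with exactly one active feature in each.

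*Step 3: choosing $k$ and $l$.* Put
$$M=\Psi(a,r)^2/r^2=\min\{B^2/r^2,\ BG/r^2,\ B\sqrt m/r,\ m\bar d\}\ge1.$$
We need (7) together with $kl\ge M/128$.

If $M\le8m$, take $k=1$ and $l=\lceil M/64\rceil\le\min\{M,L\}$. Each of $B^2/l$, $BG/l$, $BG$ and $G^2$ is at least $r^2$. Hence $\alpha_1\alpha_l\ge\epsilon^2$.

If $M>8m$, take $l=L$ and $k=\lfloor M/(8m)\rfloor$. Then $1\le k\le\bar d/8\le\min\{d,L\}$ and $kl\ge M/128$. Since $G\ge\gamma\ge B/m$, we have $\alpha_L\ge B/(32m)$. Therefore
$$32^2\alpha_k\alpha_L\ge\min\Big\{\frac{B^2}{km},\ \frac{BG}m\Big\}\ge kr^2,$$
where the last inequality uses $km\le M\le\min\{B\sqrt m/r,\ BG/r^2\}$. ∎

**Reduction to testing.** We use Assouad's argument [20]. Apply Lemma 7.5 with $a\le1/2$, and let $x$ be uniform on $\mathcal X=\{z^1,\dots,z^N\}$. The models $f_s(z^i)=\frac12+\mu_i+\epsilon s_i$ belong to $\mathcal F_\gamma$. Suppose the loss is convex and the distributions $P_s$ satisfy the following conditions.

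1. The model $f_s$ is a Bayes predictor for $P_s$.
2. Predicting $\frac12+\mu_i$ at $z^i$ has conditional excess risk at least $\omega$.
3. $\mathrm{KL}(P_s^{\otimes n}\|P_{s'}^{\otimes n})\le1/2$ whenever $s$ and $s'$ differ in one coordinate.

Draw $s$ uniformly. Estimate $s_i$ by the sign of $\hat f(z^i)-\frac12-\mu_i$, breaking ties arbitrarily. By Pinsker's inequality, neighboring sample distributions have total variation distance at most $1/2$. Each estimate is therefore wrong with probability at least $1/4$. By convexity, a wrong estimate has conditional excess risk at least $\omega$. Hence, for some $s$,
$$\mathbb ER(\hat f)-R(f_s)\ge\omega/4.\tag{8}$$

**Absolute loss.** If $\gamma=\infty$, use a finite budget large enough to leave $\Psi(\sqrt\rho,\sqrt\rho)$ unchanged. Take $a=r=\min\{\sqrt\rho,\gamma\tau\}$. Then $|f_s-w_0|\le r$, so $f_s\in\widetilde{\mathcal H}_{\gamma,\rho}$ by (3).

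Let $\eta=\frac18\min\{1,\sqrt{N/n}\}$. At $z^i$, let the label equal $\frac12+\mu_i\pm\epsilon s_i$ with probability $\frac12\pm\eta$. Conditions 1 and 2 hold with $\omega=2\eta\epsilon$. The divergence in condition 3 is
$$\frac nN\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le\frac{16n\eta^2}N\le\frac14.$$
Thus (8) gives excess risk at least $cr\min\{1,\sqrt{N/n}\}$.

If $r=\sqrt\rho$, the lower bound on $N$ proves the claim. If $r=\gamma\tau$, then $N\ge1$ gives $c\gamma\tau/\sqrt n\ge c\Psi(\sqrt\rho,\sqrt\rho)/\sqrt n$.

For the uniform gap, let $\hat f$ minimize $\hat R$ over the finite family $\{f_s\}$. Under each $P_s$, we have $\mathbb E\hat R(\hat f)\le R(f_s)$. Its expected excess risk is therefore at most $\mathbb E\sup_f(R(f)-\hat R(f))$, and the lower bound transfers.

Finally, let $\rho=1/4$. Then (3) gives $\widetilde{\mathcal H}_{\gamma,\rho}=\mathcal F_\gamma$, and $\Psi(\frac12,\frac12)\ge\frac12\Psi(\frac32,1)=\frac12\sqrt K$. ∎

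### Proof of Theorem 5.6

We use the following special case of a localization theorem.

**Theorem 7.6 (Bartlett, Bousquet and Mendelson [13, Theorem 3.3]).** Let $\mathcal G$ be a class of $[-1,1]$-valued functions. Let $Q:\mathcal G\to[0,\infty)$ satisfy $\operatorname{Var}\psi\le Q(\psi)\le12\,\mathbb E\psi$. Suppose that for some $t_*>0$,
$$12\,\mathbb E\widehat\Re_{\mathcal D}(\{\psi\in\mathcal G:Q(\psi)\le t\})\le\sqrt{t_*t}\qquad\text{for all }t\ge t_*.$$
Then, with probability at least $1-\delta$, every $\psi\in\mathcal G$ with nonpositive empirical mean satisfies $\mathbb E\psi\le C(t_*+\ln(1/\delta)/n)$.

**Part (i).** The logistic loss has second derivative at least $1/6$ on $[0,1]$. For $f\in\mathcal F_\gamma$, consider the derivative of $R$ at $f^*$ in the direction $f-f^*$. It is zero under the first hypothesis. It is nonnegative under the second, because $\mathcal F_\gamma$ is convex when $d\ge m$. In both cases,
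$$R(f)-R(f^*)\ge\|f-f^*\|_P^2/12.$$

Let $\psi_f$ be the loss of $f$ minus the loss of $f^*$, and put $Q(\psi_f)=\|f-f^*\|_P^2$. This is well defined, since $\psi_f(x,0)-\psi_f(x,1)=f(x)-f^*(x)$. As $|\psi_f|\le|f-f^*|\le1$, the range and variance conditions hold.

For $t\ge\varepsilon_n$, contraction and Lemma 7.4 bound the expected complexity of $\{\psi_f:Q(\psi_f)\le t\}$ by $C\sqrt{t\varepsilon_n}$. So Theorem 7.6 applies with $t_*$ a sufficiently large universal multiple of $\varepsilon_n$. The function $\psi_{\hat f}$ has nonpositive empirical mean, which proves (i).

**Part (ii).** Apply Lemma 7.5 with $a=1/2$ and $r=\frac12\min\{1,\sqrt{\varepsilon_n}\}$. Here $b=3/2$, so (4) gives
$$\Psi(\tfrac12,r)^2\ge\Psi(b,r)^2/3\ge nr^4/3.$$
Thus $N\ge nr^2/384$.

Let $P_s(y=1\mid x)=g(f_s(x))$. Conditions 1 and 2 of the testing reduction hold with $\omega=\epsilon^2/12$. Since $g'\le1/4$, two Bernoulli laws whose logits differ by $2\epsilon$ have divergence at most $\epsilon^2/2$. The divergence in condition 3 is therefore at most
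$$\frac{n\epsilon^2}{2N}\le\frac{384}{2048}<\frac12.$$
By (8), the excess risk is at least $\epsilon^2/48\ge c\min\{1,\varepsilon_n\}$. ∎
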